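# Sharp Limits of Counter-Adversarial Maneuvering with Inverse Filters in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—An inverse filter lets a defender estimate what a tracking adversary believes about it, and then maneuver against that belief. Existing work designs such filters and studies their accuracy. In this paper, we bound what the maneuvers can achieve. We allow arbitrary non-linear dynamics and defender strategies with finite signal power. The sensor is fixed, and the measurement and action noises are additive, white and Gaussian. Tracking quality is measured by an *effective error*, which lies between the optimal time-averaged filtering and prediction mean-squared errors of the measured signal. Suppose that the map from the adversary's measurements to its actions has noise-normalized incremental gain $L$, and let $\rho=L/\sqrt{1+L^2}$. We prove that reacting to the actions changes the effective error by a factor between $1-\rho$ and $1+\rho$, relative to flying the same random trajectory without reacting. Over long horizons, both factors are attained for every $L$ and every error level. Under the same gain condition, one filter meets the resulting mean-squared error bound without knowing the defender's strategy. For forward filters with no gain condition, including the unscented Kalman filter, we bound the increase by the error of the inverse filter itself, with the best possible constant.

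## I. Introduction

A cognitive radar tracks a target and acts on its estimate [1]. An intelligent target can watch these actions and infer the estimate. This *inverse cognition* problem was formulated as Bayesian filtering by Krishnamurthy and Rangaswamy [2], who derived the inverse Kalman filter (IKF). The target is called the *defender* and the radar the *adversary*. The intended use of an inverse filter is to help the defender evade the adversary or, in cooperative applications, assist it [3], [4].

For non-linear systems, Singh, Mishra and Chattopadhyay [5] developed the inverse unscented Kalman filter (IUKF) and gave conditions for its error to be mean-square bounded. Inverse extended Kalman filters [6] and inverse particle filters [7] have also been studied. In these models, the defender's motion is independent of the adversary's measurement noise, so the defender never acts on what it learns. Once it does, its motion becomes correlated with that noise, and the usual guarantees for the forward filter no longer apply. This leaves a basic question: how much tracking error can a defender cause with an inverse filter that it could not cause without one?

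The closest results come from information theory. In white Gaussian noise, causal estimation error is tied to the information that flows through the channel, even under feedback [8], [9]. For a power-constrained Gaussian channel, noiseless feedback at most doubles capacity. This is due to Pinsker and Ebert [10]. Cover and Pombra [11] reproved it and showed that the gain is also at most half a bit; see [12] for the history and for Ihara's proof that the factor two is tight. Li and Elia [13], [14] studied noisy feedback and bounded its capacity by a convex program. The Gaussian bounds rely on Gaussian inputs being extremal under a quadratic constraint. In inverse cognition, the trajectory law is dictated by non-linear dynamics, and the feedback passes through a non-linear filter with memory before it is corrupted by noise.

In this paper, we answer the question for a fixed sensor and additive Gaussian noises. We compare a reacting defender with one that has the same trajectory law but does not react. If the action map has incremental gain $L$, the adversary's effective errors in the two cases satisfy
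$$(1-\rho)\,\Pi^\circ\le\Pi\le(1+\rho)\,\Pi^\circ,\qquad \rho=\frac{L}{\sqrt{1+L^2}}.$$
The factor does not depend on the dynamics, the sensor function, the dimensions or the horizon. Both bounds are attained in the long-horizon limit at every error level. The extremal evader simply moves away from the inverse filter's estimate of the adversary's belief.

We also show that, under the gain condition, the adversary need not know the defender's strategy to limit its mean-squared error (MSE). The unscented Kalman filter (UKF) need not have finite incremental gain, so we prove a second bound that holds for every forward filter. It is expressed through the inverse filter's own prediction error. All of these bounds concern the measured signal, averaged over time. For affine estimators, the factors $1\pm\rho$ also hold for every state component at every time. We show by example that this fails for general estimators.

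Our proofs rotate the true sensor noise into an independent copy and control the entropy along the way. We differentiate entropy using regularity of Gaussian mixtures, in the spirit of [15]. The step that handles the non-linear action map is a causal counterpart of Oohama's Gaussian remote-source bound [16] and of the Fisher information bound in [17]. The second bound borrows an integration argument from Otto and Villani [18].

Throughout, $y_{1:k}=(y_1,\dots,y_k)$, and a symbol without a time index is the vector stacked over the whole horizon. We write $\|\cdot\|$ for the Euclidean or spectral norm, $u\cdot v$ for the inner product, and $\preceq$ for the positive semidefinite order. Differential entropy, mutual information and relative entropy are $H$, $I$ and $D$, in nats. The standard Gaussian density in any dimension is $\gamma$, and $\mathbf I$ is an identity matrix.

## II. System Model

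Fix a horizon $T$. At time $k=1,\dots,T$, the defender's state, the adversary's measurement and the action observed by the defender are
$$x_k=\Phi_k(\omega,a_{1:k-1})\in\mathbb R^{n_x},\tag{1}$$
$$y_k=h(x_k)+v_k\in\mathbb R^{n_y},\tag{2}$$
$$a_k=G_k(y_{1:k})+\epsilon_k\in\mathbb R^{n_a}.\tag{3}$$
All maps are Borel measurable. The variable $\omega$ takes values in a standard Borel space and holds the defender's initial state, process noise and private randomization. The noises are Gaussian with zero mean and positive definite covariances. The variables $\omega,v_1,\dots,v_T,\epsilon_1,\dots,\epsilon_T$ are independent.

We rescale measurements and actions so that both noise covariances equal $\mathbf I$. All errors and gains are therefore expressed in units of the noise. We call $s_k=h(x_k)$ the *measured signal* and put $N=Tn_y$.

**Forward filter:** In [5], the adversary runs a UKF to obtain $\hat x_k$, and its action is $g(\hat x_k)$. This is (3) with $G_k(y_{1:k})=g(\hat x_k)$. Any other forward filter with a fixed initialization is covered in the same way.

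**Inverse filter:** The defender computes an estimate $\hat{\hat x}_k$ of $\hat x_k$ from its own states and the observed actions. Every controlled system $x_{k+1}=f(x_k,\mathrm{control}_k,w_k)$, with the control chosen from this information, has the form (1). We call $\Phi$, together with the law of $\omega$, a *strategy*. No optimality or stability of the inverse filter is assumed.

**Replayed defender:** Given a strategy, let $v^\circ$ be an independent copy of $v$ and define
$$y_k^\circ=s_k+v_k^\circ.\tag{4}$$
These are the measurements of a defender that draws its whole trajectory in advance from the law of $x$ and then ignores the actions. We call this the *replay* and mark its quantities with $\circ$.

**Remark 1.** The replay satisfies every constraint on the trajectory law that the original strategy satisfies, such as limits on speed, fuel or destination. A comparison valid for each strategy therefore also compares the best reacting and non-reacting defenders under any such constraint.

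**Remark 2.** As in [5], the actions do not alter the sensor (2). Adaptive beam steering is outside our model.

## III. Performance Guarantees

We first measure how well the adversary can track when it knows the strategy. Its optimal prediction and filtering MSEs per coordinate are
$$p=\frac1N\sum_{k=1}^T\mathbb E\big\|s_k-\mathbb E[s_k|y_{1:k-1}]\big\|^2,\qquad m=\frac1N\sum_{k=1}^T\mathbb E\big\|s_k-\mathbb E[s_k|y_{1:k}]\big\|^2.\tag{5}$$
We assume the following throughout.

**C1.** The measured signal has finite power: $\mathbb E\|s\|^2<\infty$.

**Definition 1 (Effective error).** The effective error is
$$\Pi=e^{2J/N}-1,\qquad\text{where}\quad J=\sum_{k=1}^T I(s_k;y_k\,|\,y_{1:k-1}).\tag{6}$$

Here $J$ is the directed information [9] from the trajectory to the measurements. It is the smallest excess logarithmic loss with which the adversary can predict its measurements, compared with an observer who knows $x_k$. For a scalar linear Gaussian system in steady state, $\Pi$ is the Kalman prediction variance. In general, it is bracketed by the two MSEs.

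**Lemma 1.** *Under* **C1**, *we have $J=H(y)-H(v)$ and*
$$\frac{m}{1-m}\le\Pi\le p.\tag{7}$$
*The same statements hold for the replay.*

*Proof.* See Appendix I. ∎

**Forward filters with finite gain:** Our main result uses one condition on the adversary.

**C2.** There is a constant $L\geq0$ such that, for all measurement sequences $y$ and $y'$,
$$\sum_{k=1}^T\|G_k(y_{1:k})-G_k(y'_{1:k})\|^2\le L^2\sum_{k=1}^T\|y_k-y_k'\|^2.$$

For a linear time-invariant filter and a linear action, $L$ may be taken as the peak frequency response. More generally, suppose that the filter update is $\lambda$-Lipschitz in the filter state with $\lambda<1$, and $\bar k$-Lipschitz in the measurement. If the action is $\bar g$-Lipschitz in the filter state, Young's convolution inequality gives **C2** with $L=\bar g\bar k/(1-\lambda)$, for every horizon.

**Theorem 1 (Value of inverse cognition).** *Consider* (1)–(3) *under* **C1** *and* **C2**, *and let $\rho=L/\sqrt{1+L^2}$. Then*
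$$(1-\rho)\,\Pi^\circ\le\Pi\le(1+\rho)\,\Pi^\circ.\tag{8}$$
*In particular,*
$$m\le\frac{(1+\rho)\,p^\circ}{1+(1+\rho)\,p^\circ},\qquad p\ge(1-\rho)\,\frac{m^\circ}{1-m^\circ}.\tag{9}$$
*For every $L$ and every positive limiting value of $\Pi^\circ$, each of these four inequalities becomes an equality as $T\to\infty$ for some scalar linear system and strategy.*

*Proof.* See Appendix II for the inequalities and Section IV for the equality cases. ∎

**Remark 3.** The first bound in (9) remains true when $p^\circ$ is replaced by the prediction MSE of any filter, such as the UKF, on the replay. A guarantee proved for non-reacting defenders thus bounds the optimal error against reacting ones. Theorem 1 also prices concealment. Multiplying the amplitude of the action noise by a factor divides $L$ by that factor, and $L\le\delta/\sqrt{1-\delta^2}$ limits the defender's relative gain to $\delta<1$.

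For affine estimators, the factors hold without time averaging and for unmeasured components.

**Proposition 1 (Affine estimators).** *Assume* **C1** *and* **C2**. *Estimate any square-integrable vector function of the trajectory by a fixed affine function of the measurements. Let $\Sigma$ and $\Sigma^\circ$ be the MSE matrices under the strategy and its replay. Then $(1-\rho)\Sigma^\circ\preceq\Sigma\preceq(1+\rho)\Sigma^\circ$.*

*Proof.* See Appendix II. ∎

**Arbitrary forward filters:** The UKF gain depends on earlier estimates and multiplies an unbounded innovation, so **C2** may fail for it. We can replace **C2** by a quantity that inverse filters already estimate. Let $\hat a_k$ be any prediction of the action based on $(\omega,a_{1:k-1})$, for example the predicted action of the IUKF in [5]. Define
$$\bar p=\frac1N\sum_{k=1}^T\mathbb E\|G_k(y_{1:k})-\hat a_k\|^2,$$
where the expectation is under the strategy in use.

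**Theorem 2 (Bound by the inverse filter's error).** *Consider* (1)–(3) *under* **C1**, *with arbitrary measurable $G_k$. Then*
$$\operatorname{arsinh}\sqrt{\Pi}\le\operatorname{arsinh}\sqrt{\Pi^\circ}+\tfrac12\sqrt{\bar p}.\tag{10}$$
*In particular, $\sqrt m\le\sqrt{p^\circ}+\tfrac12\sqrt{\bar p}$. The constant $1/2$ in* (10) *cannot be reduced.*

*Proof.* See Appendix III for the inequalities and Section IV for the constant. ∎

**Remark 4.** A small $\bar p$ means that the actions are predictable up to the action noise, so they reveal little about the sensor noise. An inverse filter that predicts the actions very accurately in this sense therefore certifies that reacting to them cannot help much.

**Unknown strategy:** The conditional means in (5) depend on the strategy. The next result removes this dependence.

**Theorem 3 (One filter against all strategies).** *Fix $T$, the sensor, and an action map satisfying* **C2**. *Fix any predictor $\psi_k(y_{1:k-1})$ of $s_k$ and a level $p^*>0$. Let $\mathcal S$ be the set of strategies that satisfy* **C1** *and*
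$$\frac1N\sum_{k=1}^T\mathbb E\|s_k-\psi_k(y^\circ_{1:k-1})\|^2\le p^*.$$
*There is a single causal estimator $\check s_k(y_{1:k})$ such that, for every strategy in $\mathcal S$,*
$$\frac1N\sum_{k=1}^T\mathbb E\|s_k-\check s_k(y_{1:k})\|^2\le m^*:=\frac{(1+\rho)p^*}{1+(1+\rho)p^*}.$$

*Proof.* See Appendix IV. ∎

Theorem 3 is an existence result. The actions are still generated by the fixed map $G$, and we do not claim that an unmodified UKF achieves $m^*$.

## IV. Example Systems

We now give the extremal systems, an example that marks the scope of the bounds, and an application to coding. All examples are analytical.

**Extremal scalar system:** Fix $\phi>0$ and consider
$$x_{k+1}=(\cosh\phi)\,x_k+w_k,\qquad y_k=x_k+v_k,\qquad x_1\sim\mathcal N(0,1).$$
The adversary acts on the memoryless estimate $\hat x_k=y_k$ through $a_k=L\hat x_k+\epsilon_k$. The normalized innovations of the inverse filter are
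$$\iota_k=\frac{a_k-Lx_k}{\sqrt{1+L^2}}=\frac{Lv_k+\epsilon_k}{\sqrt{1+L^2}}.$$
They are independent standard Gaussians, and the optimal inverse estimate is $\hat{\hat x}_k=x_k+\rho\,\iota_k$.

The evading defender uses $w_k=-(\sinh\phi)\iota_k$, and so moves away from $\hat{\hat x}_k$. The assisting defender uses the opposite sign. In both cases the trajectory has the law of an ordinary autoregression with independent Gaussian process noise. We have $\mathbb E[w_kv_k]=-r\sinh\phi$, where $r=\rho$ for evasion, $r=-\rho$ for assistance and $r=0$ for the replay.

The variables are jointly Gaussian, so the optimal prediction variance follows the Kalman recursion
$$P_{k+1}=\min_\kappa\big\{(\cosh\phi-\kappa)^2P_k+\kappa^2+2\kappa r\sinh\phi+\sinh^2\phi\big\}.\tag{11}$$
Substitution shows that
$$P=(1+r)\,e^\phi\sinh\phi$$
is a fixed point, with minimizer $\kappa=\sinh\phi$. The right side of (11) is concave and nondecreasing in $P_k$, and positive at $P_k=0$. Hence $P_k\to P$. As $T\to\infty$, it follows that $p\to P$, $\Pi\to P$ and $m\to P/(1+P)$.

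The replay value $e^\phi\sinh\phi$ ranges over $(0,\infty)$, which proves all equality cases of Theorem 1. For Theorem 2, take $\hat a_k=Lx_k$, so that $\bar p=L^2$. Under evasion, letting $T\to\infty$ and then $\phi\to\infty$ gives
$$\operatorname{arsinh}\sqrt\Pi-\operatorname{arsinh}\sqrt{\Pi^\circ}\to\tfrac12\log(1+\rho).$$
The ratio of this limit to $L$ tends to $1/2$ as $L\to0$.

**Matched Kalman filter:** The factor $1+\rho$ also cannot be improved when the adversary acts on the steady-state Kalman filter of the replayed system,
$$\hat x_k=e^{-\phi}\hat x_{k-1}+(\tanh\phi)\,y_k,\qquad\hat x_0=0.$$
Fix $L>0$ and let $a_k=\bar g\hat x_k+\epsilon_k$ with $\bar g=L(1-e^{-\phi})/\tanh\phi$, so that **C2** holds. Let $\iota_k$ now be the normalized innovations of the IKF, and again set $w_k=-(\sinh\phi)\iota_k$. The trajectory law is unchanged.

The IKF has gains $\kappa_k\in[0,1/\bar g]$, and its error in predicting $\hat x_k$ satisfies
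$$\Delta_{k+1}=e^{-\phi}\big[(1-\bar g\kappa_k)\Delta_k-\kappa_k\epsilon_k\big]+(\tanh\phi)\,v_{k+1},\qquad \Delta_1=(\tanh\phi)\,v_1.$$
Its innovation is $\bar g\Delta_k+\epsilon_k$. Thus $\iota$ differs from $(Lv+\epsilon)/\sqrt{1+L^2}$ by a linear function of $(v,\epsilon)$ with operator norm $O(e^{-\phi})$, uniformly in $T$. The variables
$$o_k=y_{k+1}-(\cosh\phi)\,y_k=w_k-(\cosh\phi)\,v_k+v_{k+1}$$
therefore have covariance $\cosh^2\phi\,[\,2(1+\rho)\mathbf I+O(e^{-\phi})\,]$.

Now $H(y)=H(o)+H(y_1|o)$, and the last term lies between $H(x_1)$ and $H(y_1)$. Hence, for large $T$,
$$1+\Pi=2(1+\rho)\cosh^2\phi\,\big(1+O(e^{-\phi})\big).$$
Since $1+\Pi^\circ\to e^\phi\cosh\phi$, the ratio $\Pi/\Pi^\circ$ tends to $1+\rho$ as $T\to\infty$ and then $\phi\to\infty$.

**Unmeasured state components:** Proposition 1 has no analogue for optimal non-linear estimators. Let $T=2$ and $x_k\in\mathbb R^2$, let $h$ return the first coordinate, and take $G_k=Ly_k$ with $L>0$. Start from $x_1=(b\sigma,0)$, where $\sigma$ is a fair random sign and $b>0$. The defender computes $\iota_1=(a_1-Lb\sigma)/\sqrt{1+L^2}$ and the flag
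$$F=\mathbf 1\{|\sigma\iota_1+b/\rho|\le\delta\}.$$
It then moves to $x_2=(\Lambda F,\sigma F)$. Consider the optimal estimate of the second coordinate $\sigma F$ from both measurements.

As $\Lambda\to\infty$, the second measurement reveals $F$. The optimal MSE then tends to $\mathbb P(F=1)$ times the MSE of $\sigma$ given the first measurement and $F=1$. In the replay, $F$ is independent of $(\sigma,y_1^\circ)$, so this last factor tends to zero as $b\to\infty$.

Under the actual strategy, $y_1$ given $(\sigma,\iota_1)$ is $\mathcal N(b\sigma+\rho\iota_1,1-\rho^2)$. On $F=1$, its mean has magnitude at most $\rho\delta$, so the same factor tends to one as $\delta\to0$. The ratio of the two MSEs is therefore unbounded. Inverse cognition can concentrate the adversary's errors on chosen events, even though it cannot raise the effective error by more than the factor $1+\rho$.

**Communication with noisy feedback:** Interpret $s$ as a channel input, (3) as a feedback link satisfying **C2**, and part of $\omega$ as a message $W$. Then $I(W;y)\le I(\omega,\epsilon;y)=J$. Let $C$ be the supremum of $I(s;y^\circ)/N$ over the finite-power input laws allowed by a given constraint. Theorem 1 shows that every feedback code meeting the constraint satisfies
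$$\frac{I(W;y)}N\le\frac12\log\big(1+(1+\rho)(e^{2C}-1)\big)\le\min\Big\{(1+\rho)\,C,\ C+\tfrac12\log(1+\rho)\Big\}.$$
Colored forward noise with positive definite block covariance $\Sigma_v$ is covered by causal whitening. If the output is fed back in white noise of variance $\sigma_\epsilon^2$, then $L^2=\|\Sigma_v\|/\sigma_\epsilon^2$. As $\sigma_\epsilon\to0$, the last two bounds become those of Cover and Pombra [11]. Our equality cases concern $J$; we do not claim that codes achieve these rates.

## V. Summary

With a fixed sensor, additive Gaussian noises and an action map of gain $L$, inverse cognition changes the adversary's effective error by a fraction of at most $L/\sqrt{1+L^2}$. This holds for all non-linear dynamics and finite-power strategies, and it is sharp at every error level. Under the same conditions, one filter achieves the corresponding MSE bound without knowing the strategy. For arbitrary forward filters, the increase is bounded through the inverse filter's prediction error. Extending these results to adaptive sensors and finding an efficient form of the filter in Theorem 3 remain open.

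## Appendix I. Preliminaries

We use the chain rule, data processing and weak lower semicontinuity of relative entropy. We also use three standard inequalities for a random vector $U\in\mathbb R^n$. In the last two, $U$ has a smooth positive density $\pi$ and a finite second moment.

- **Maximum entropy** [19]. For any variable $W$ and function $\varphi$, we have $H(U|W)\le\frac n2\log\big(2\pi e\,\mathbb E\|U-\varphi(W)\|^2/n\big)$.
- **Stam's inequality** [19]. We have $H(U)\ge\frac n2\log\big(2\pi e\,n/\mathbb E\|\nabla\log\pi(U)\|^2\big)$.
- **Gaussian logarithmic Sobolev inequality** [20]. We have $D(\pi\|\gamma)\le\frac12\mathbb E\|\nabla\log\pi(U)+U\|^2$.

**Interpolation:** For $t\in[0,1]$, put $c=\sqrt{1-t^2}$ and
$$\xi=tv+cv^\circ,\qquad u=cv-tv^\circ,\qquad z=s+\xi.\tag{12}$$
The variables $\omega,\xi,u,\epsilon$ are independent, $\xi$ and $u$ are standard Gaussian, and
$$v=t\xi+cu,\qquad v^\circ=c\xi-tu.$$
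The signal $s$ is always generated by the true loop (1)–(3) and does not vary with $t$. We have $z=y^\circ$ at $t=0$ and $z=y$ at $t=1$.

Since $s_k$ depends only on $\omega$ and on noises before time $k$,
$$\xi_k\text{ is independent of }(s_k,z_{1:k-1}),\qquad u_k\text{ is independent of }(s_k,z_{1:k}).\tag{13}$$
Define $p(t),m(t),J(t),\Pi(t)$ by (5)–(6) with $z$ in place of $y$, and let
$$M(t)=N\big(1-e^{-2J(t)/N}\big)=\frac{N\,\Pi(t)}{1+\Pi(t)},\qquad K(t)=I(s;\xi).$$

*Proof of Lemma 1.* We prove the lemma for every $t\in[0,1]$. By (13),
$$I(s_k;z_k|z_{1:k-1})=H(z_k|z_{1:k-1})-H(\xi_k).$$
Summing over $k$ gives $J(t)=H(z)-H(\xi)$. The maximum entropy bound and Jensen's inequality give $J(t)\le\frac N2\log(1+p(t))$.

Given $z_{1:k-1}$, the score of $z_k$ is $-\mathbb E[\xi_k|z_{1:k}]$. Its mean squared norm is
$$n_y-\mathbb E\|s_k-\mathbb E[s_k|z_{1:k}]\|^2.$$
Apply Stam's inequality conditionally, and then Jensen's inequality over $z_{1:k-1}$ and $k$. This gives $J(t)\ge-\frac N2\log(1-m(t))$, which completes (7). Equivalently, $Nm(t)\le M(t)$. ∎

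**Lemma 2.** *We have $K(t)\le K(1)\le N\bar p/2$. If $K(1)<\infty$, then $J(t)\to J$ as $t\uparrow1$.*

*Proof.* The first inequality is data processing. Since $s$ is a function of $(\omega,a)$ and $\omega$ is independent of $v$,
$$K(1)\le I(\omega,a;v)=\sum_k\big[H(a_k|\omega,a_{1:k-1})-H(\epsilon_k)\big].$$
By maximum entropy and $\log(1+x)\le x$, the $k$-th term is at most $\frac12\mathbb E\|G_k-\hat a_k\|^2$.

For the limit, (13) gives $\mathbb E\|z\|^2=\mathbb E\|s\|^2+N$. Hence
$$J(t)=\tfrac12\mathbb E\|s\|^2-D(\mathrm{law}(z)\|\gamma),$$
and lower semicontinuity yields $\limsup J(t)\le J$. Also $H(z|s)=H(\xi|s)$, so
$$J(t)=I(s;z)-K(t)\ge I(s;z)-K(1).$$
Lower semicontinuity of mutual information now yields $\liminf J(t)\ge I(s;y)-K(1)=J$. ∎

**Lemma 3.** *The functions $J(t)$ and $K(t)$ are locally Lipschitz on $[0,1)$. Define*
$$b=\frac1{c^2}\sum_k\mathbb E\big\|\mathbb E[u_k|z,s_k]\big\|^2,\qquad b_1=\frac1{c^2}\,\mathbb E\big\|\mathbb E[u|z,s]\big\|^2.$$
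*Then $b\le b_1$ and, for almost every $t\in(0,1)$,*
$$4(J')^2\le b\,(M-4tJ'),\qquad K'=t\,b_1.\tag{14}$$

*Proof.* The inequality $b\le b_1$ is conditional Jensen.

*Step 1: differentiating the entropy.* Let $W$ be either a constant or $s$. Write $z^t$ for $z$, let $\pi_t$ be its conditional density given $W$, and put $\mathsf H(t)=H(z^t|W)$.

For $t<1$, the density $\pi_t$ is a mixture of Gaussians with covariance $c^2\mathbf I$. Therefore
$$-\nabla\log\pi_t(z^t)=c^{-1}\mathbb E[v^\circ|z^t,W],\qquad-\nabla^2\log\pi_t\preceq c^{-2}\mathbf I.$$
Nonnegativity of relative entropy and Taylor's theorem give
$$\mathsf H(\tau)\le-\mathbb E\log\pi_t(z^\tau)\le\mathsf H(t)+\frac1c\,\mathbb E\big[\mathbb E[v^\circ|z^t,W]\cdot(z^\tau-z^t)\big]+\frac{\mathbb E\|z^\tau-z^t\|^2}{2c^2}.$$
Since $z^\tau-z^t=(\tau-t)u/c+O((\tau-t)^2)\,v^\circ$, it follows that
$$\mathsf H(\tau)\le\mathsf H(t)+\frac{\tau-t}{c^2}\,\mathbb E\big[\mathbb E[v^\circ|z^t,W]\cdot u\big]+O((\tau-t)^2),$$
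uniformly on compact subsets of $[0,1)$. The expectation is at most $N$ in absolute value. Exchanging $t$ and $\tau$ shows that $\mathsf H$ is locally Lipschitz.

At a point of differentiability, letting $\tau$ approach $t$ from both sides identifies the derivative. Substituting $v^\circ=c\xi-tu$, we obtain
$$\mathsf H'(t)=\frac1c\,\mathbb E\big[\mathbb E[\xi|z,W]\cdot u\big]-\frac t{c^2}\,\mathbb E\big\|\mathbb E[u|z,W]\big\|^2.\tag{15}$$
For $W=s$, the first term is $\mathbb E[\xi\cdot u]/c=0$. Since $K(t)=H(\xi)-H(z|s)$, this proves $K'=tb_1$.

*Step 2: two bounds on one correlation.* Take $W$ constant, and define
$$\tilde s=\mathbb E[s|z],\qquad \tilde u=\mathbb E[u|z],\qquad \bar s_k=\mathbb E[s_k|z_{1:k}],\qquad \beta_k=\mathbb E[u_k|z,s_k].$$
Put $Z=\mathbb E\|\tilde u\|^2$ and $B=\mathbb E\|\beta\|^2=c^2b$. Then $\mathbb E\|\beta-\tilde u\|^2=B-Z$. Since $\mathbb E[\xi|z]=\xi+s-\tilde s$, equation (15) reads
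$$J'=\frac Ac-\frac{tZ}{c^2},\qquad A=\mathbb E[(s-\tilde s)\cdot u].$$

Conditioning the $k$-th term of $A$ on $(z,s_k)$ gives $A=\mathbb E[(s-\tilde s)\cdot(\beta-\tilde u)]$. Hence
$$A^2\le(B-Z)\,\mathbb E\|s-\tilde s\|^2.$$
On the other hand, (13) gives $\mathbb E[s\cdot u]=\mathbb E[\bar s\cdot u]=0$. Thus $A=-\mathbb E[(\tilde s-\bar s)\cdot\tilde u]$, and
$$A^2\le Z\,\mathbb E\|\tilde s-\bar s\|^2.$$
By orthogonality and Lemma 1,
$$\mathbb E\|s-\tilde s\|^2+\mathbb E\|\tilde s-\bar s\|^2=Nm(t)\le M.$$
Multiply the first bound on $A^2$ by $Z$, multiply the second by $B-Z$, and add. This gives
$$A^2B\le M\,Z\,(B-Z).$$

*Step 3: eliminating $Z$.* If $B=0$, then $A=Z=J'=0$ and (14) holds. Otherwise, write $Z=B(1-\cos\theta)/2$ with $\theta\in[0,\pi]$. Then
$$\frac{2|A|}c\le\sqrt{Mb}\,\sin\theta,\qquad 2J'+tb=\frac{2A}c+tb\cos\theta.$$
Cauchy–Schwarz gives $(2J'+tb)^2\le Mb+t^2b^2$, which is the first claim in (14). ∎

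## Appendix II. Proofs of Theorem 1 and Proposition 1

We may assume $L>0$; the case $L=0$ follows by letting $L$ decrease to zero. The next lemma is where the noise in the actions limits the defender.

**Lemma 4.** *Under* **C1** *and* **C2**, *for every $t\in[0,1)$,*
$$b\le\frac{L^2}{1+c^2L^2}\,M=\frac{\rho^2}{1-\rho^2t^2}\,M.\tag{16}$$

*Proof.* *Step 1: a reference measure.* The vectors $s,y,a$ can be recovered from $(\omega,z,u,\epsilon)$ by the recursion
$$s_k=h(\Phi_k(\omega,a_{1:k-1})),\qquad y_k=s_k+t(z_k-s_k)+cu_k,\qquad a_k=G_k(y_{1:k})+\epsilon_k.$$
Let $\chi\in\mathbb R^N$ be a further independent standard Gaussian vector. Let $\mathbb P$ be the law of $(\omega,z,u,\epsilon,\chi)$, and let $\mathbb Q$ be the product of its five marginals. The recursion defines $s,y,a$ under $\mathbb Q$ as well. Unmarked expectations are under $\mathbb P$.

Under $\mathbb P$, the law of $z_k$ given $(\omega,u,\epsilon,\chi,z_{1:k-1})$ is $\mathcal N(s_k,\mathbf I)$. Therefore
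$$D(\mathbb P\|\mathbb Q)=H(z)-H(\xi)=J(t).$$

*Step 2: an auxiliary Gaussian vector.* Let $\Gamma_j\in\mathbb R^{n_a\times N}$ be the Jacobian of $G_j$ with respect to the full vector $y$, evaluated at $y_{1:j}$. Set it to zero where it does not exist. Its column blocks after time $j$ vanish, and it is a function of $(\omega,z_{1:j},u_{1:j},\epsilon_{1:j-1})$.

The vector $y$ has a density under both measures; under $\mathbb Q$, this is because of the term $cu_k$. Rademacher's theorem and **C2** then give $\sum_j\Gamma_j^\top\Gamma_j\preceq L^2\mathbf I$ almost surely under both. Define
$$\zeta=\frac1L\sum_j\Gamma_j^\top\epsilon_j+\Big(\mathbf I-\frac1{L^2}\sum_j\Gamma_j^\top\Gamma_j\Big)^{1/2}\chi,\qquad\nu=\frac{cL\,u+\zeta}{\sqrt{1+c^2L^2}}.$$
Split $\zeta$ and $\nu$ into $T$ blocks of length $n_y$.

For $\lambda\in\mathbb R^N$, integrate out $\chi$ and then $\epsilon_T,\epsilon_{T-1},\dots,\epsilon_k$, in that order. This gives
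$$\mathbb E_{\mathbb Q}\big[e^{\lambda\cdot\zeta}\,\big|\,\omega,z,u,\epsilon_{1:k-1}\big]=\exp\Big(\frac{\|\lambda\|^2}2+\sum_{j<k}\Big[\frac{(\Gamma_j\lambda)\cdot\epsilon_j}L-\frac{\|\Gamma_j\lambda\|^2}{2L^2}\Big]\Big).$$
The sum over $j<k$ depends only on $\lambda_{1:k-1}$ and $(\omega,z,u_{1:k-1},\epsilon_{1:k-1})$. Under this conditioning, $\zeta_k$ is therefore standard Gaussian and independent of $\zeta_{1:k-1}$. Moreover, the conditional law of $\zeta_{1:k-1}$ does not involve $u_k$. Define
$$\mathcal F_k=\sigma(\omega,z,u_{1:k},\epsilon_{1:k},\zeta_{1:k}).$$
It follows that, under $\mathbb Q$, the pair $(u_k,\zeta_k)$ is standard Gaussian and independent of $\mathcal F_{k-1}$. The same is then true of $\nu_k$.

Under $\mathbb P$, condition instead on $(\omega,\xi,u)$. Each $\Gamma_j$ is then a function of $\epsilon_{1:j-1}$, and the same integration gives
$$\mathbb E[e^{\lambda\cdot\zeta}\,|\,\omega,\xi,u]=e^{\|\lambda\|^2/2}.$$
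Thus $\zeta$ is standard Gaussian and independent of $u$. So $\nu$ is standard Gaussian under $\mathbb P$ too.

*Step 3: integration by parts.* Under $\mathbb P$, the joint density of $(z,u,a)$ given $\omega$ is
$$\gamma(z-s)\,\gamma(u)\,\gamma\big(a-G(s+t(z-s)+cu)\big),$$
where $s$ is a function of $(\omega,a)$. As a function of $u$, this density is locally Lipschitz and integrable, with an integrable gradient. The gradient therefore integrates to zero.

The logarithmic gradient in $u$ is $-u+c\sum_j\Gamma_j^\top\epsilon_j$. Since the term in $\chi$ has conditional mean zero, we obtain $\mathbb E[u|\omega,z,a]=cL\,\mathbb E[\zeta|\omega,z,a]$. Equivalently,
$$\mathbb E[u\,|\,\omega,z,a]=\frac{cL}{\sqrt{1+c^2L^2}}\,\mathbb E[\nu\,|\,\omega,z,a].\tag{17}$$
The pair $(z,s_k)$ is measurable with respect to both $\sigma(\omega,z,a)$ and $\mathcal F_{k-1}$. Condition the $k$-th block of (17) on this pair and apply Jensen's inequality. The result is
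$$b\le\frac{L^2}{1+c^2L^2}\sum_k\alpha_k,\qquad\alpha_k=\mathbb E\big\|\mathbb E[\nu_k|\mathcal F_{k-1}]\big\|^2.\tag{18}$$

*Step 4: counting information.* Let $D_k$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_k$. Then $0\le D_0$ and $D_T\le J(t)$. The block $\nu_k$ is $\mathcal F_k$-measurable. By Step 2, data processing and the chain rule,
$$D_k-D_{k-1}\ge\mathbb E\,D\big(\mathbb P(\nu_k\in\cdot\,|\,\mathcal F_{k-1})\,\big\|\,\gamma\big)=I(\nu_k;\mathcal F_{k-1})\ge-\frac{n_y}2\log\Big(1-\frac{\alpha_k}{n_y}\Big).$$
The equality holds because $\nu_k$ is standard Gaussian under $\mathbb P$. The last inequality is the maximum entropy bound. Summing over $k$ and using Jensen's inequality gives
$$\sum_k\alpha_k\le N\big(1-e^{-2J(t)/N}\big)=M.$$
Together with (18), this proves (16). ∎

*Proof of Theorem 1.* At almost every $t$, (14) implies $M-4tJ'\ge0$; when $b=0$, this holds because $J'=0$. We may therefore substitute (16) into (14):
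$$4(1-\rho^2t^2)(J')^2\le\rho^2M(M-4tJ').$$
This rearranges to $4(J')^2\le\rho^2(M-2tJ')^2$, where $M-2tJ'\ge0$. Since $2J'=N\Pi'/(1+\Pi)$ and $M=N\Pi/(1+\Pi)$, we obtain
$$|\Pi'(t)|\le\rho\,\big(\Pi(t)-t\,\Pi'(t)\big).$$
The function $\Pi(t)$ is locally Lipschitz. Hence, on $[0,1)$, the ratio $\Pi(t)/(1+\rho t)$ is nonincreasing and the ratio $\Pi(t)/(1-\rho t)$ is nondecreasing. Both equal $\Pi^\circ$ at $t=0$.

With $\hat a_k=G_k(0)$, conditions **C1** and **C2** give $\bar p\le L^2\,\mathbb E\|y\|^2/N<\infty$. Lemma 2 then allows us to let $t\uparrow1$, which proves (8). Combining (8) with (7) proves (9). ∎

*Proof of Proposition 1.* By testing against fixed vectors, it suffices to treat a scalar error. It has the form $\varphi-\ell\cdot v$, where $\ell$ is deterministic and $\varphi$ is a square-integrable function of $(\omega,a)$. The replay MSE is $\mathbb E\varphi^2+\|\ell\|^2$.

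At $t=0$ we have $u=v$, and the coefficient in (17) is $\rho$. Since $\nu$ is standard Gaussian,
$$2\,\big|\mathbb E[\varphi\,\ell\cdot v]\big|=2\rho\,\big|\mathbb E[\varphi\,\ell\cdot\nu]\big|\le\rho\,\big(\mathbb E\varphi^2+\|\ell\|^2\big).$$
The left side is the absolute difference between the two MSEs. ∎

## Appendix III. Proof of Theorem 2

Assume $\bar p<\infty$, since otherwise there is nothing to prove. Given $s$, the score of $\xi$ is
$$-c^{-1}\mathbb E[v^\circ|\xi,s]=-\xi+\frac tc\,\mathbb E[u|z,s].$$
The logarithmic Sobolev inequality, averaged over $s$, gives $2K(t)\le t^2b_1$.

By (14), the function $K(t)$ is nondecreasing. At almost every point where $K(t)>0$,
$$\big(\sqrt{2K}\big)'=\frac{t\,b_1}{\sqrt{2K}}\ge\sqrt{b_1}.$$
At almost every point where $K(t)=0$, we have $K'=0$ and hence $b_1=0$. Lemma 2 now gives
$$\int_0^1\sqrt{b_1}\,dt\le\sqrt{2K(1)}\le\sqrt{N\bar p}.$$

Where $J'>0$, (14) gives $4(J')^2\le b_1M$. Thus, almost everywhere,
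$$\Pi'\le\sqrt{b_1/N}\,\sqrt{\Pi(1+\Pi)}.$$
For any $\delta>0$, the derivative of $\operatorname{arsinh}\sqrt{\Pi(t)+\delta}$ is therefore at most $\frac12\sqrt{b_1/N}$. Integrate, let $t\uparrow1$ using Lemma 2, and let $\delta\downarrow0$. This proves (10).

Finally, (7) gives
$$\sqrt m\le\operatorname{artanh}\sqrt m\le\operatorname{arsinh}\sqrt\Pi,\qquad\operatorname{arsinh}\sqrt{\Pi^\circ}\le\sqrt{p^\circ},$$
which proves the MSE bound. ∎

## Appendix IV. Proof of Theorem 3

Assume that $\mathcal S$ is nonempty, and fix $\Phi^0\in\mathcal S$. The set $\mathcal S$ is closed under finite mixtures, because the choice of component can be included in $\omega$.

Under every strategy, the conditional density of $y_k$ given the past is a Gaussian mixture. Hence $y$ has a positive density, and all strategies induce the same null sets for $y$. Let $\mathcal E$ be the Hilbert space of causal estimators that are square integrable under $\Phi^0$. For each strategy $\Phi$, the risk
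$$r_\Phi(\check s)=\frac1N\,\mathbb E_\Phi\|s-\check s(y)\|^2\in[0,\infty]$$
is well defined on $\mathcal E$.

For $\Phi\in\mathcal S$ and $\delta>0$, let $\mathcal C(\Phi,\delta)=\{\check s\in\mathcal E:r_\Phi(\check s)\le m^*+\delta\}$. This set is convex. It is closed by Fatou's lemma along almost everywhere convergent subsequences, and so it is weakly closed. The set $\mathcal C(\Phi^0,1)$ is also bounded, and hence weakly compact. It therefore suffices to show that finitely many of these sets always intersect.

Fix $\Phi^1,\dots,\Phi^l\in\mathcal S$ and $\delta>0$. Consider the causal estimators for which $\check s(y)-y$ is bounded. They belong to $\mathcal E$ and have finite risk under every strategy. The vectors in $\mathbb R^l$ that dominate one of their risk vectors form a convex set.

Suppose that none of these estimators has all $l$ risks below $m^*+\delta$. Separating this convex set from $(-\infty,m^*+\delta)^l$ gives probability weights $\lambda_i$ such that
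$$\sum_i\lambda_i\,r_{\Phi^i}(\check s)\ge m^*+\delta$$
for all of them. The left side is the risk under the mixture of the $\Phi^i$ with weights $\lambda_i$.

That mixture belongs to $\mathcal S$, so $p^\circ\le p^*$ for it. By (9), its conditional mean estimator has risk at most $m^*$. Truncating $\check s_k-y_k$ for this estimator at a sufficiently high level gives a contradiction. The sets $\mathcal C(\Phi,\delta)$ therefore have a common point, which is the required estimator. ∎
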